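# Minimax Scatter Matrix Estimation for High Dimensional Pair-Elliptical Distributions without Moment or Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating the scatter matrix of a pair-elliptical distribution, in a scale of norms that runs from the entrywise maximum norm to the spectral norm. There are two contributions. First, we give a tuning-free quantile-based estimator whose error bound needs no moment or density condition, does not involve the ambient dimension, and allows adversarial corruption of cells. This strengthens the concentration theorems of Lu, Han and Liu (2016). Second, we prove a lower bound that matches up to an absolute constant, including all logarithms. It shows that the pair-elliptical family is strictly harder than the elliptical. For a bounded spectrum and an outlier fraction $\varepsilon$, the spectral norm rate is $\min\{1,\sqrt{d\log d/n}+d\varepsilon\}$, whereas $\sqrt{d/n}+\varepsilon$ is attainable under joint ellipticity.

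**Keywords:** Heavy tails; Minimax rate; Pair-elliptical distribution; Restricted spectral norm; Scatter matrix.

## 1 Introduction

Many multivariate methods use the covariance matrix only up to a scalar. The resulting scatter matrix stays meaningful for data with no moments. Lu, Han and Liu (2016), hereafter LHL, study its estimation in the pair-elliptical family, where only the bivariate margins need be elliptical.

Their main results, Theorems 5.5 and 5.6, concern two quantile-based estimators, gMAD and gQNE. If $\mathbf R$ is the population version of either, then for large $n$, with probability $1-\alpha$, the entrywise error is at most of order
$$\eta^{-1}\sqrt{\|\mathbf R\|_{\max}\log(d/\alpha)/n}.\tag{1.1}$$
Here $\eta$ is a lower bound on certain densities near their quantiles. It depends on the unknown generator and can be arbitrarily small. Moreover, on an $s\times s$ submatrix, (1.1) yields only the spectral error $s\sqrt{\log d/n}$.

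We improve on (1.1) in two directions. First, we estimate the scatter matrix from medians of coordinate ratios and Kendall's tau. Theorem 4.1 bounds the spectral error on all $s\times s$ principal submatrices, uniformly over the whole family. At $s=2$, it removes $\eta$ and replaces $d$ by the ratio of the trace to the largest entry. For bounded sparse eigenvalues, it replaces $s\sqrt{\log d/n}$ by $\sqrt{s\log(es)\log(ed/s)/n}$.

Second, Theorem 4.4 shows that no estimator does better. Suppose the diagonal is at most one, the $s$-sparse eigenvalues are at most $\lambda\in[2,s]$, and a fraction $\varepsilon$ of each column is corrupted. Then the minimax error at confidence $1-\alpha$ has exact order
$$\min\bigg\{\lambda,\ \sqrt{\frac{\lambda s\,\{\log(es/\lambda)\log(ed/s)+\log(1/\alpha)\}}{n}}+s\varepsilon\bigg\}.\tag{1.2}$$
The lower bound rests on a new construction of laws whose bivariate margins are exactly Student $t$. Their scatter matrices are far apart, although the laws themselves are close.

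### 1.1 Other Related Works

Under joint ellipticity, strong guarantees are known for Tyler's estimator (Goes et al., 2020; Lau and Ramachandran, 2025), matrix depth (Chen et al., 2018) and filtering (Novikov, 2025). They use the joint law of all coordinates. Entrywise bounds for Kendall's tau combined with marginal scales appear in Fan et al. (2018), under fourth moments, and in Loh and Tan (2018), for Gaussian data with corrupted cells.

For the correlation matrix, Wegkamp and Zhao (2016) and Han and Liu (2017) obtain spectral bounds with a factor $\log d$. We use their expansion of the sine transform. Restricted spectral bounds for Kendall's tau are known under a sign sub-Gaussian condition (Han and Liu, 2017), a Gaussian copula (Mitra and Zhang, 2014), or a well-conditioned elliptical copula (Barber and Kolar, 2018). These are conditions on the joint law, which the pair-elliptical model leaves unspecified. We know of no earlier lower bound that separates the two families.

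One step of our upper bound is a restricted isometry estimate for bounded vectors. This subject was developed by Rudelson and Vershynin (2008), Haviv and Regev (2017) and Brugiapaglia et al. (2020), among others. Burstein et al. (2026) reach the row count $s\log(2s)\log(2ed/s)$ by entropic descent, and we claim no novelty for this count. We need a weighted, non-isotropic form with exact $n^{-1/2}$ dependence, so Appendix A proves one as a tool. The use of binary subspaces to produce a product of two logarithms is taken from Błasiok et al. (2019).

### 1.2 Notation System

For a symmetric $\mathbf M\in\mathbb R^{d\times d}$, we write $\|\mathbf M\|_{\max}$ for its largest absolute entry, $\|\mathbf M\|_2$ for its spectral norm, and
$$\|\mathbf M\|_{2,s}:=\max_{|J|\le s}\|\mathbf M_{J,J}\|_2 .$$
Thus $\|\mathbf M\|_{\max}\le\|\mathbf M\|_{2,2}\le2\|\mathbf M\|_{\max}$ and $\|\mathbf M\|_{2,d}=\|\mathbf M\|_2$. The symbols $\circ$ and $\otimes$ denote entrywise and Kronecker products, and $\mathbf J_b$ is the $b\times b$ matrix of ones. We put $\|X\|_{L_a}:=(\mathbb E|X|^a)^{1/a}$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $d\ge2$.

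### 1.3 Paper Organization

Section 2 describes the model and the laws used in the lower bound. Section 3 defines the estimator, and Section 4 states the main results. Section 5 treats sparse principal component analysis, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Pair-Elliptical Distribution

**Definition 2.1** (LHL, Definition 3.4, in characteristic function form). Let $\mathbf S$ be positive semidefinite with positive diagonal. A vector $\boldsymbol X\in\mathbb R^d$ with atomless margins is pair-elliptical with scatter matrix $\mathbf S$ if, for some $\boldsymbol\mu$ and $\phi$, every subvector $\boldsymbol X_J$ with $|J|=2$ has characteristic function $\exp(\mathrm i z^T\boldsymbol\mu_J)\phi(z^T\mathbf S_{J,J}z)$.

The matrix $\mathbf S$ is identified only up to a scalar, and we always normalize it by $S_{11}=1$. Put $\sigma_j:=S_{jj}^{1/2}$ and $\rho_{jk}:=S_{jk}/(\sigma_j\sigma_k)$.

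The estimator relies on two facts that hold for every $\phi$. The first is well known (Lindskog et al., 2003). The second follows from the classical Cauchy law of coordinate ratios.

**Lemma 2.2.** Let $\boldsymbol Z$ be the difference of two independent copies of $\boldsymbol X$. For all $j,k$ and $y>1$,
$$\tau_{jk}:=\mathbb E\operatorname{sign}(Z_jZ_k)=\frac2\pi\arcsin\rho_{jk},\qquad
\mathbb P\Big(\frac{|Z_j|/\sigma_j}{|Z_k|/\sigma_k}>y\Big)\le\frac2\pi\arctan\frac1y .$$

The next proposition shows how much freedom the family leaves in the joint law. Changing an $O(\rho)$ fraction of the probability mass can shift arbitrarily many correlations by $\rho$. For a linear subspace $H\subset\mathbb F_2^M$, define $\mathbf A_H:=[I(j+j'\in H)]_{j,j'\in\mathbb F_2^M}$.

**Proposition 2.3.** For each $\nu>0$ there is $C_\nu\ge4$ with the following property. Let $M,b\ge1$ and $d\ge b2^M$ be integers, and let $0<\rho\le1/C_\nu$. There exist $w\in(0,C_\nu\rho]$ and laws $P_H$ on $\mathbb R^d$, indexed by the subspaces of $\mathbb F_2^M$, such that:

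(i) $P_H$ has a density and is pair-elliptical, with centered bivariate $t_\nu$ margins and scatter matrix
$$\mathbf S_H=\Big\{\tfrac14\mathbf I+\big(\tfrac34\mathbf I+\rho(\mathbf A_H-\mathbf I)\big)\otimes\mathbf J_b\Big\}\oplus\mathbf I_{d-b2^M}.$$

(ii) With $P_0:=P_{\{0\}}$, we have $P_H=(1-w)P_0+wQ_H$ for a probability measure $Q_H\le|H|P_0$. In particular, $\mathrm{KL}(P_H\|P_0)\le w^2|H|$.

## 3 Quantile-Based Scatter Matrix Estimation

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of $\boldsymbol X$. We observe an *$\varepsilon$-corruption* $\boldsymbol X_1^*,\dots,\boldsymbol X_n^*$. This means that, for each $j$, at most $\varepsilon n$ indices $i$ have $X^*_{ij}\ne X_{ij}$. The changes may be randomized and may depend on the whole sample. Clean data correspond to $\varepsilon=0$.

Write $\boldsymbol Z^*_{ii'}:=\boldsymbol X^*_i-\boldsymbol X^*_{i'}$, and define
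$$\widehat\sigma_j:=\operatorname*{median}_{i<i'}\frac{|Z^*_{ii',j}|}{|Z^*_{ii',1}|},\qquad
\widehat\tau_{jk}:=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(Z^*_{ii',j}Z^*_{ii',k}).$$
We use the lower median, and set a ratio with zero denominator to zero. The estimator is
$$\widehat S_{jk}:=\widehat\sigma_j\widehat\sigma_k\sin(\pi\widehat\tau_{jk}/2).\tag{3.1}$$
It has no tuning parameter and takes $O(n^2d^2)$ operations.

Like gQNE, it uses quantiles of pairwise differences. However, it divides before taking the quantile, so the radial variable cancels. The same reliance on directions underlies Tyler's estimator and its median-type analogue (Paindaveine and Van Bever, 2019). As in Section 4.3 of LHL, projection onto the positive semidefinite cone in the norm of interest at most doubles the error.

## 4 Theoretical Results

### 4.1 Concentration of the Estimator

**Theorem 4.1.** Let $\boldsymbol X$ be any pair-elliptical vector. Let $1\le s\le d$, $\alpha\in(0,1)$ and $\varepsilon\in[0,1/16]$. Suppose $\lambda\le t\le T$ satisfy
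$$\|\mathbf S\|_{2,s}\le\lambda,\qquad\max_{|J|\le s}\operatorname{Tr}\mathbf S_{J,J}\le t,\qquad\operatorname{Tr}\mathbf S\le T,$$
and put
$$L:=\log(et/\lambda)\log(eT/t)+\log(1/\alpha).$$
If $n\ge CL$, then with probability at least $1-\alpha$, for all $\varepsilon$-corruptions,
$$\|\widehat{\mathbf S}-\mathbf S\|_{2,s}\le C\Big(\sqrt{\frac{\lambda tL}{n}}+\frac{tL}{n}+t\varepsilon\Big).\tag{4.1}$$

The two ends of the scale are described by $r_\infty:=\operatorname{Tr}\mathbf S/\|\mathbf S\|_{\max}$ and $r_2:=\operatorname{Tr}\mathbf S/\|\mathbf S\|_2$. Both are at most $d$.

**Corollary 4.2.** Let $\varepsilon\le1/16$. Each bound below holds with probability at least $1-\alpha$, provided $n$ is at least $C$ times the logarithm appearing in it:
$$\|\widehat{\mathbf S}-\mathbf S\|_{\max}\le C\|\mathbf S\|_{\max}\Big(\sqrt{\frac{\log(er_\infty/\alpha)}n}+\varepsilon\Big),$$
$$\|\widehat{\mathbf S}-\mathbf S\|_2\le C\|\mathbf S\|_2\Big(\sqrt{\frac{r_2\log(er_2/\alpha)}n}+\frac{r_2\log(er_2/\alpha)}n+r_2\varepsilon\Big),$$
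$$\max_{j,k}\frac{|\widehat S_{jk}-S_{jk}|}{\sigma_j\sigma_k}\le C\Big(\sqrt{\frac{\log(ed/\alpha)}n}+\varepsilon\Big).$$

We next estimate the exact targets of LHL. Fix $r\in(0,1)$. Let $\sigma(X_j;r)$ be the $r$-quantile of $|X_j-\operatorname{median}(X_j)|$ for gMAD, or of $|Z_j|$ for gQNE. Let $\widehat\sigma(X_j;r)$ be its sample version. By their Theorem 5.3, the target is $\mathbf R=\sigma(X_1;r)^2\mathbf S$.

Their Assumptions (A1) and (A2) bound the relevant densities below by $\eta$ within distance $\kappa$ of the relevant quantiles. Put $x:=C\eta^{-1}\sqrt{\log(e/\alpha)/n}$. When $x\le\kappa$, their Lemmas A.2 and A.3 give, for each fixed $j$,
$$\mathbb P\big(|\widehat\sigma(X_j;r)-\sigma(X_j;r)|>x\big)\le\alpha.\tag{4.2}$$

**Corollary 4.3.** Let $\varepsilon=0$, and assume (A1) for gMAD or (A2) for gQNE. Suppose $n\ge C\log(er_\infty/\alpha)$ and $x\le\min\{\kappa,\|\mathbf R\|_{\max}^{1/2}\}$. With probability at least $1-2\alpha$,
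$$\big\|\widehat\sigma(X_1;r)^2\widehat{\mathbf S}-\mathbf R\big\|_{\max}\le C\|\mathbf R\|_{\max}\sqrt{\frac{\log(er_\infty/\alpha)}n}+\frac C\eta\sqrt{\frac{\|\mathbf R\|_{\max}\log(e/\alpha)}n}.$$

In contrast to (1.1), the density bound enters only through one scalar and multiplies no dimensional factor.

### 4.2 Minimax Optimality

For $2\le\lambda\le s\le T\le d$, let $\mathcal P$ consist of the pair-elliptical laws on $\mathbb R^d$ with
$$S_{11}=\|\mathbf S\|_{\max}=1,\qquad\|\mathbf S\|_{2,s}\le\lambda,\qquad\operatorname{Tr}\mathbf S\le T.$$
Let $\mathcal P_\nu\subset\mathcal P$ contain the laws that have a density and centered bivariate $t_\nu$ margins.

For a class $\mathcal Q$, let $\mathfrak M(\mathcal Q)$ be the infimum of all $x$ for which some estimator $\widetilde{\mathbf S}$ satisfies $\mathbb P(\|\widetilde{\mathbf S}-\mathbf S\|_{2,s}>x)\le\alpha$ under every law in $\mathcal Q$ and every $\varepsilon$-corruption.

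**Theorem 4.4.** Let $n\ge1$, $\varepsilon\in[0,1]$, $\alpha\in(0,1/8]$ and $\nu>0$. Define
$$L:=\log(es/\lambda)\log(eT/s)+\log(1/\alpha),\qquad\psi:=\min\Big\{\lambda,\ \sqrt{\lambda sL/n}+s\varepsilon\Big\}.$$
There is $c_\nu>0$, depending only on $\nu$, such that
$$c_\nu\psi\le\mathfrak M(\mathcal P_\nu)\le\mathfrak M(\mathcal P)\le C\psi .$$
The lower bound holds even if the corruption is confined to $\varepsilon n$ rows.

Taking $\nu=1$ and $T=d$ gives (1.2) with absolute constants. The rate does not improve when the generator is a known $t_\nu$ with any fixed number of moments. Corruption of cells and corruption of rows have the same cost.

**Remark 4.5.** For $s=T=d$, $\lambda=2$ and fixed $\alpha$, the rate is $\min\{1,\sqrt{d\log d/n}+d\varepsilon\}$. For jointly elliptical $t_\nu$ data under Huber contamination, Chen et al. (2018) attain $\sqrt{d/n}+\varepsilon$ when this quantity is small. The gap is not caused by our stronger adversary: by Proposition 2.3(ii), $P_H$ is itself a Huber contamination of $P_0$.

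## 5 Application to Sparse Principal Component Analysis

Suppose the leading unit eigenvector $u$ of $\mathbf S$ has at most $s/2$ nonzero entries. Let $\mathfrak g>0$ be the gap between the two largest eigenvalues. Let $\widehat u$ maximize $v^T\widehat{\mathbf S}v$ over unit vectors with at most $s/2$ nonzero entries.

**Corollary 5.1.** In the setting of Theorem 4.1, assume the right side of (4.1) is at most $\mathfrak g/4$. Put $L':=\log(eT/t)+\log(1/\alpha)$. With probability at least $1-2\alpha$,
$$\min_\pm\|\widehat u\pm u\|_2\le\frac C{\mathfrak g}\Big(\sqrt{\frac{\lambda tL'}n}+\frac{tL'}n+t\varepsilon\Big).$$

Take $\varepsilon=0$, fixed $\alpha$, and bounded $\lambda$ and $1/\mathfrak g$. Once $n\gtrsim s\log(es)\log(ed/s)$, the error is of order $\sqrt{s\log(ed/s)/n}$. This is the Gaussian minimax rate (Cai et al., 2013). Corollary 7.5 of LHL gives $s\sqrt{\log d/n}$. Their estimator solves a convex program, whereas $\widehat u$ requires a search over supports.

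## 6 Discussion

Pairwise ellipticity suffices for distribution-free estimation of the scatter matrix, and Theorem 4.4 quantifies the cost of not assuming joint ellipticity. Our upper bounds concern the estimator (3.1), not gMAD and gQNE themselves. The constants, including $1/16$, are not optimized. The constant $c_\nu$ tends to zero as $\nu\to\infty$, so we do not determine the exact rate for the pair-normal subfamily.

## A Supporting Lemmas

Fix weights $\pi_j>0$ with $\sum_j\pi_j\le1$, a number $q\ge2$, and $p:=q/(q-1)$. Consider the dual pair of norms
$$N(u):=\Big(\sum_j\pi_j|u_j/\pi_j|^p\Big)^{1/p},\qquad N_*(y):=\Big(\sum_j\pi_j|y_j|^q\Big)^{1/q}.$$
For $y\in[-1,1]^d$ we have $|y^Tu|\le N(u)$.

Ball et al. (1994) prove that $\frac12(\|x+y\|^2+\|x-y\|^2)\ge\|x\|^2+(p-1)\|y\|^2$ in $L_p$ for $1<p\le2$. Hence
$$N\Big(\frac{u+v}2\Big)^2\le\frac{N(u)^2+N(v)^2}2-\frac{N(u-v)^2}{4q}.\tag{A.1}$$
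For independent standard normal $g_i$ and vectors $y_i\in[-1,1]^d$, Jensen's inequality and $\|g_1\|_{L_q}\le\sqrt q$ give
$$\mathbb E\,N_*\Big(\sum_ig_ia_iy_i\Big)\le\sqrt q\,\|a\|_2 .\tag{A.2}$$

The next proof encodes a vector by the corrections needed to approximate it, as in Zhang (2002). It uses uniform convexity to share one budget among all scales, as in the ellipsoid theorem of Talagrand (2014).

**Lemma A.1.** Let $y_1,\dots,y_m\in[-1,1]^d$, $f_u(i):=y_i^Tu$ and $\delta\in(0,1]$. For $h\in\mathbb R^m$, put
$$\|h\|_m^2:=\frac1m\sum_ih(i)^2,\qquad G(h):=\frac1{\sqrt m}\sum_ig_ih(i).$$
With $\mathcal K:=\{u:N(u)\le1,\ \|f_u\|_m\le\delta\}$, we have
$$\mathbb E\sup_{u\in\mathcal K}|G(f_u^2)|\le C\delta\sqrt{q\log(e/\delta)}.$$

*Proof.* Put $\ell:=\log(e/\delta)$ and $\Phi(u):=N(u)^2+\|f_u\|_m^2/\delta^2$. Then $0\le\Phi\le2$ on $\mathcal K$. Suppose $v$ minimizes $\Phi$ over a compact convex set containing $v'$. Comparing $\Phi(v)$ with $\Phi((v+v')/2)$ and using (A.1), we get
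$$\Phi(v')-\Phi(v)\ge\frac{\|f_{v'}-f_v\|_\infty^2}{2q}+\frac{\|f_{v'}-f_v\|_m^2}{2\delta^2}.\tag{A.3}$$
Minimizers are unique by (A.1).

*Step 1: encoding.* Let $\iota=(\iota_{r,k})_{r,k\ge1}$ be independent uniform indices in $\{1,\dots,m\}$, independent of $g$. Almost surely, each row of this array visits every index.

Given $u\in\mathcal K$, we maintain a compact convex set $A\ni u$ and its $\Phi$-minimizer $v$. We start with $A=\mathcal K$, $v=0$ and level $l=1$. At level $l$, let
$$B:=\{i:|f_u(i)-f_v(i)|>2^{-l}\},\qquad\beta_l:=\delta^216^{-l},$$
and repeat the following rule.

- If $|B|>\beta_lm$, make a correction. If it is the $r$th correction overall, take the least $k$ with $i:=\iota_{r,k}\in B$. Let $\varsigma$ be the sign of $f_u(i)-f_v(i)$, and record the letter $(k,\varsigma)$. Intersect $A$ with $\{v':\varsigma(f_{v'}(i)-f_v(i))\ge2^{-l}\}$, and update $v$ and $B$.
- Otherwise, record the letter "stop", set $v_l:=v$, and pass to level $l+1$.

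Let $M_l$ count the corrections at level $l$. Put $v_0:=0$ and $\Delta_l:=f_{v_l}-f_{v_{l-1}}$. By (A.3), a correction at level $l$ raises $\min_A\Phi$ by at least $4^{-l}/(2q)$, so every level ends. Since the sets $A$ are nested, (A.3) gives
$$\sum_l4^{-l}M_l\le4q,\qquad\sum_l\|\Delta_l\|_m^2\le4\delta^2.\tag{A.4}$$
Given $\iota$, the word recorded up to the $l$th stop determines $v_1,\dots,v_l$.

*Step 2: code lengths.* Give "stop" the weight $1/2$ and $(k,\varsigma)$ the weight $1/(4k(k+1))$. These weights sum to one. For a word $W$, let $H(W)$ be minus the logarithm of the product of its weights. Words ending at their $l$th stop form a prefix-free set, so $\sum e^{-H(W)}\le1$ over them.

Fix $u$, and let $H_l(u)$ be the value of $H$ at its $l$th stop, with $H_0(u)=0$. Given the past, the integer $k$ in a level $l$ correction is geometric with mean at most $1/\beta_l$. By Jensen's inequality, its letter has expected cost at most $\log8+2\log(1/\beta_l)\le C(l+\ell)$. Thus
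$$\mathbb E_\iota\{H_l(u)-H_{l-1}(u)\}\le\log2+C(l+\ell)\,\mathbb E_\iota M_l .$$
Exchanging the order of summation and using (A.4), we obtain
$$\mathbb E_\iota\Psi(u)\le Cq,\qquad\text{where}\quad\Psi(u):=\sum_{l\ge1}\frac{4^{-l}(H_l(u)+l)}{l+\ell}.\tag{A.5}$$

*Step 3: increments.* Put $R_l:=f_u-f_{v_l}$. We have $\|R_l\|_\infty\le2$, and $|R_l|\le2^{-l}$ outside a fraction $\beta_l$ of the indices. This includes $l=0$. Hence $R_l\to0$ and
$$f_u^2=\sum_{l\ge1}(R_{l-1}^2-R_l^2),\qquad R_{l-1}^2-R_l^2=\Delta_l\,f_{2u-v_{l-1}-v_l}.\tag{A.6}$$

Outside a fraction $17\beta_l$ of the indices, $|R_{l-1}|+|R_l|\le3\cdot2^{-l}$. With $b_l:=\|\Delta_l\|_m+\delta2^{-l}$, it follows that
$$\|R_{l-1}^2-R_l^2\|_m\le17\cdot2^{-l}b_l,\qquad b_l\le C2^{-l}.\tag{A.7}$$
Also $\sum_lb_l^2\le C\delta^2$ by (A.4). Use this bound for $l\le\lceil\log_2(1/\delta)\rceil$, and $b_l\le C2^{-l}$ for larger $l$. This yields
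$$\sum_lb_l\le C\delta\sqrt\ell,\qquad\sum_l(l+\ell)b_l^2\le C\delta^2\ell.\tag{A.8}$$

*Step 4: union bound.* By continuity, it suffices to bound the expected maximum over an arbitrary finite $\mathcal K_0\subset\mathcal K$. Fix $\iota$ and a word $W$ ending at its $l$th stop. Let $F_W$ be the maximum of $|G(R_{l-1}^2-R_l^2)|$ over the $u\in\mathcal K_0$ that produce $W$. We consider only words that some such $u$ produces. These $u$ share $\Delta_l$ and $b_l$.

Since $N(2u-v_{l-1}-v_l)\le4$, (A.2) and (A.6) give $\mathbb E_gF_W\le4\sqrt q\,b_l$. By (A.7), $F_W$ is a Lipschitz function of $g$ with constant $17\cdot2^{-l}b_l$. Gaussian concentration gives, for $x\ge0$,
$$\mathbb P_g\Big(F_W>4\sqrt q\,b_l+17\cdot2^{-l}b_l\big\{\sqrt{2(H(W)+l)}+x\big\}\Big)\le e^{-H(W)-l-x^2/2}.$$
The right sides sum over all $W$ and $l$ to at most $e^{-x^2/2}$. So there is a variable $\xi(g,\iota)\ge0$ with $\mathbb E\xi\le2$ such that no $F_W$ exceeds its threshold at $x=\xi$.

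By (A.6), (A.8) and the Cauchy–Schwarz inequality,
$$|G(f_u^2)|\le C\delta\sqrt\ell\,\big\{\sqrt q+\sqrt{\Psi(u)}+\xi\big\}\qquad\text{for all }u\in\mathcal K_0.$$
Apply this to a maximizer $u=u(g)$ of the left side. It is independent of $\iota$, so (A.5) applies conditionally on $g$. Taking expectations proves the lemma. ∎

**Lemma A.2.** Let $Y_1,\dots,Y_m$ be independent copies of $Y\in[-1,1]^d$. Suppose $N(u)\le1$ and $\mathbb E(Y^Tu)^2\le\delta^2$ for all $u\in\mathcal U$, where $\delta\in(0,1]$. Put
$$F:=\sup_{u\in\mathcal U}\Big|\frac1m\sum_i(Y_i^Tu)^2-\mathbb E(Y^Tu)^2\Big|,\qquad K:=q\log(e/\delta).$$
Then $\|F\|_{L_a}\le C\{\delta\sqrt{(K+a)/m}+(K+a)/m\}$ for all $a\ge1$.

*Proof.* Given the sample, Lemma A.1 applies with $\min\{1,\delta^2+F\}$ in place of $\delta^2$. This number is at least $\delta^2$. Gaussian symmetrization and Jensen's inequality therefore give
$$\mathbb EF\le C\sqrt{(\delta^2+\mathbb EF)K/m},\qquad\text{so}\qquad\mathbb EF\le C(\delta\sqrt{K/m}+K/m).$$
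The functions $(Y^Tu)^2$ lie in $[0,1]$ and have variance at most $\delta^2$. By Talagrand's inequality (Bousquet, 2002), $F\le2\mathbb EF+C(\delta\sqrt{x/m}+x/m)$ with probability at least $1-e^{-x}$. Integrating this tail finishes the proof. ∎

From now on, $m:=\lfloor n/2\rfloor$. A U-statistic $U$ of order two is an average, over permutations, of means $\bar U$ of $m$ independent copies of its kernel (Hoeffding, 1963). Consequently,
$$\mathbb Eh(U)\le\mathbb Eh(\bar U)\quad\text{for every convex }h.\tag{A.9}$$

**Lemma A.3.** Let $\varepsilon\le1/16$. There are functions $\zeta_j$ of the clean sample such that $|\widehat\sigma_j/\sigma_j-1|\le\zeta_j$ for every $\varepsilon$-corruption. They satisfy
$$\|\zeta_j\|_{L_a}\le C(\sqrt{a/m}+\varepsilon)\qquad\text{for }1\le a\le m/16.$$

*Proof.* Consider the clean ratios $|X_{ij}-X_{i'j}|/(\sigma_j|X_{i1}-X_{i'1}|)$. Let $U^+(x)$ be the fraction above $1+x$, and $U^-(x)$ the fraction below $1/(1+x)$. Define
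$$\zeta_j:=\inf\{x>0:\max(U^+(x),U^-(x))<1/2-4\varepsilon\}.$$
A corruption touches at most $2\varepsilon n$ rows in columns $1$ and $j$. It thus changes at most a fraction $4\varepsilon$ of the ratios. For $x>\zeta_j$, this forces $\widehat\sigma_j/\sigma_j\in[1/(1+x),1+x]$, which proves the first claim.

By Lemma 2.2, both $\mathbb EU^\pm(x)$ are at most $p_x:=\frac2\pi\arctan\frac1{1+x}$. For $x\le255$ we have $p_x\le1/2-cx$. Hoeffding's inequality for U-statistics gives
$$\mathbb P(\zeta_j>x)\le2\exp\{-2m(cx-4\varepsilon)_+^2\}.$$
For $y:=1+x\ge256$, we have $p_xy\le1$ and $1/2-4\varepsilon\ge1/4$. Markov's inequality and (A.9) with $h(U)=y^{mU}$ give
$$\mathbb P(\zeta_j>x)\le2y^{-m/4}(1+p_xy)^m\le2y^{-m/8}.$$

Now write $\mathbb E\zeta_j^a=\int_0^\infty ax^{a-1}\mathbb P(\zeta_j>x)\,dx$. The first range contributes at most $\{C(\sqrt{a/m}+\varepsilon)\}^a$. The second contributes at most $2\cdot255^{-m/16}$, whose $a$th root is at most $C\sqrt{a/m}$. ∎

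## B Proofs of Main Results

### B.1 Proof of Lemma 2.2

Write $\rho:=\rho_{jk}$. The pair $(Z_j,Z_k)$ is centered elliptical with generator $|\phi|^2$, and its coordinates are almost surely nonzero. If $|\rho|=1$, then $Z_j/\sigma_j=\rho Z_k/\sigma_k$ and both claims are immediate.

Otherwise, put $\beta:=\sqrt{1-\rho^2}$. Then $(Z_k/\sigma_k,Z_j/\sigma_j)$ is a positive random multiple of $(\cos\Theta,\rho\cos\Theta+\beta\sin\Theta)$, with $\Theta$ uniform on the circle. The two signs differ with probability $\arccos(\rho)/\pi$, which gives $\tau_{jk}$. For $y>1$,
$$\mathbb P(|\rho+\beta\tan\Theta|>y)=\frac1\pi\Big(\arctan\frac\beta{y-\rho}+\arctan\frac\beta{y+\rho}\Big)=\frac1\pi\arctan\frac{2\beta y}{y^2-1}.$$
This is largest at $\beta=1$, where it equals $\frac2\pi\arctan(1/y)$. ∎

### B.2 Proof of Proposition 2.3

We write the difference of two bivariate $t_\nu$ densities as a mixture of products. Correlated Walsh signs then insert these products into all required pairs at once.

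*Step 1: a product representation.* Let $\gamma_v$ be the $N(0,v)$ density, and $\varphi_r$ the standard bivariate normal density with correlation $r$. For $0<r<1$,
$$\varphi_r(x,y)=\int\gamma_{1-r}(x-z)\gamma_{1-r}(y-z)\gamma_r(z)\,dz.$$
The identity $\partial_r\varphi_r=\partial_x\partial_y\varphi_r$ (Plackett, 1954) therefore gives
$$\varphi_\rho(x,y)-\varphi_0(x,y)=\int_0^\rho\!\!\int\gamma'_{1-r}(x-z)\gamma'_{1-r}(y-z)\gamma_r(z)\,dz\,dr.\tag{B.1}$$

For $r\le1/4$ we have $|\gamma'_{1/2-r}(x)|\le Ce^{-2x^2/3}$. Also $y^2\le2(y-z)^2+2z^2$. Hence, for an absolute constant $C_0$, the function
$$h_{r,z}(y):=\frac{\gamma'_{1/2-r}(y-z)}{C_0\,e^{2z^2/3}\,\gamma_{3/2}(y)}$$
satisfies $|h_{r,z}|\le1$ and $\int h_{r,z}\gamma_{3/2}=0$.

On $(0,\rho)\times\mathbb R$, define $\Lambda(dr,dz):=C_0^2e^{4z^2/3}\gamma_r(z)\,dz\,dr$. Its total mass is
$$|\Lambda|=C_0^2\int_0^\rho(1-8r/3)^{-1/2}dr\le2C_0^2\rho.$$

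*Step 2: the radial variable.* Let $\mu(v)\propto v^{-\nu/2-1}e^{-\nu/(2v)}$ be the density of $\nu/\chi^2_\nu$. A centered normal vector multiplied by $\sqrt V$, with an independent $V\sim\mu$, has a $t_\nu$ law.

The density $\mu_1(v):=\mu(v/2)/2$ is at most $2^{\nu/2}\mu(v)$. With $\theta:=2^{-\nu/2}$, we can thus write $\mu=\theta\mu_1+(1-\theta)\mu_0$ for a density $\mu_0$. Set $w:=|\Lambda|/\theta$ and $C_\nu:=\max\{4,2C_0^2/\theta\}$. Then $w\le C_\nu\rho\le1$.

*Step 3: the law $P_H$.* Draw the following four objects independently:

- a pair $(B,V)$, with $B\sim\mathrm{Bernoulli}(\theta)$ and $V\sim\mu_B$ given $B$;
- a pair $(r,z)\sim\Lambda/|\Lambda|$;
- a uniform sign $\varsigma$;
- a vector $\omega\sim(1-w)\,\mathrm{Unif}(\mathbb F_2^M)+w\,\mathrm{Unif}(H^\perp)$.

For $j\in\mathbb F_2^M$, put $\varsigma_j:=\varsigma(-1)^{\omega\cdot j}$. Given these objects, draw independent $Y_j$ with densities $\gamma_{3/2}(1+B\varsigma_jh_{r,z})$. With independent $G_{j,i}\sim N(0,1/2)$, set
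$$X_{j,i}:=\sqrt{V/2}\,(Y_j+G_{j,i}),\qquad j\in\mathbb F_2^M,\quad1\le i\le b.$$
The other $d-b2^M$ coordinates are $\sqrt V$ times independent standard normals. Let $P_H$ be the law of $\boldsymbol X$. It has a density, since $\boldsymbol X$ is nondegenerate normal given $V$ and the $Y_j$.

The conditional law of $\boldsymbol X$ given $\omega$ does not depend on $H$. Moreover, $\mathrm{Unif}(H^\perp)\le|H|\,\mathrm{Unif}(\mathbb F_2^M)$. This gives the mixture in (ii), and
$$\mathrm{KL}(P_H\|P_0)\le\chi^2(P_H\|P_0)=w^2\chi^2(Q_H\|P_0)\le w^2|H|.$$

*Step 4: bivariate margins.* Averaging over $\varsigma$ shows that $Y_j\sim N(0,3/2)$ given $V$. So two coordinates with the same $j$ are bivariate $t_\nu$ with correlation parameter $3/4$. Any pair involving one of the last $d-b2^M$ coordinates is bivariate $t_\nu$ with parameter $0$.

Let $j\ne j'$ and $A:=I(j+j'\in H)$. Then $\mathbb E\varsigma_j=0$ and $\mathbb E\varsigma_j\varsigma_{j'}=wA$. Note that $\gamma'_{1/2-r}*\gamma_{1/2}=\gamma'_{1-r}$. Given $(B,V,r,z)$, the pair $(Y_j+G_{j,i},Y_{j'}+G_{j',i'})$ therefore has density
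$$\gamma_2(x)\gamma_2(y)+BwA\,\frac{\gamma'_{1-r}(x-z)\gamma'_{1-r}(y-z)}{C_0^2e^{4z^2/3}}.$$
By (B.1), averaging over $(r,z)$ gives
$$\gamma_2(x)\gamma_2(y)+\frac{BA}\theta\{\varphi_\rho(x,y)-\varphi_0(x,y)\}.$$

Now rescale by $\sqrt{V/2}$ and average over $(B,V)$. Let $f_r$ be the bivariate $t_\nu$ density with correlation parameter $r$. The first term becomes $f_0$, because $V\sim\mu$. The second becomes $A(f_\rho-f_0)$, because $\mathbb P(B=1)=\theta$ and $V/2\sim\mu$ given $B=1$. The pair thus has density $f_{\rho A}$.

These parameters are the entries of $\mathbf S_H$. This matrix is positive definite, since $\mathbf A_H\succeq\mathbf 0$ and $\rho\le1/4$. ∎

### B.3 Proof of Theorem 4.1

Put $\mathbf D:=\operatorname{diag}(\sigma_j)$, $\boldsymbol\Gamma:=[\rho_{jk}]$, $\boldsymbol\tau:=[\tau_{jk}]$ and $\mathbf B:=[(1-\rho_{jk}^2)^{1/2}]$. Let $\boldsymbol\Delta$ be the Kendall's tau matrix of the clean sample minus $\boldsymbol\tau$. Set $a:=2L$. The assumption $n\ge CL$ ensures $2a\le m/16$.

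*Step 1: entrywise products.* By Schur's theorems, each entrywise power of $\boldsymbol\Gamma$ is a correlation matrix. Entrywise multiplication by a correlation matrix does not increase the spectral norm, and hence does not increase $\|\cdot\|_{2,s}$. On $[-1,1]$ we have
$$\frac2\pi\arcsin x=x\sum_{l\ge0}c_lx^{2l},\qquad\sqrt{1-x^2}=1-\sum_{l\ge1}c_l'x^{2l},$$
where both coefficient sequences are nonnegative and sum to one. Therefore, for every symmetric $\mathbf M$,
$$\|\mathbf D\boldsymbol\tau\mathbf D\|_{2,s}\le\lambda,\qquad\|\mathbf B\circ\mathbf M\|_{2,s}\le2\|\mathbf M\|_{2,s}.\tag{B.2}$$

*Step 2: decomposition.* Corruption changes each Kendall's tau by at most $8\varepsilon$. For $\widehat\rho_{jk}:=\sin(\pi\widehat\tau_{jk}/2)$, Taylor's formula gives
$$\Big|\widehat\rho_{jk}-\rho_{jk}-\frac\pi2B_{jk}\Delta_{jk}\Big|\le C(\Delta_{jk}^2+\varepsilon),\qquad|\widehat\rho_{jk}-\rho_{jk}|\le C(|\Delta_{jk}|+\varepsilon).$$
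Put $E_j:=\widehat\sigma_j/\sigma_j-1$ and $\mathbf E:=\operatorname{diag}(E_j)$. Then
$$\frac{\widehat S_{jk}-S_{jk}}{\sigma_j\sigma_k}=(\widehat\rho_{jk}-\rho_{jk})+(E_j+E_k)\rho_{jk}+(E_j+E_k)(\widehat\rho_{jk}-\rho_{jk})+E_jE_k\widehat\rho_{jk}.$$
It follows that
$$\widehat{\mathbf S}-\mathbf S=\frac\pi2\mathbf B\circ(\mathbf D\boldsymbol\Delta\mathbf D)+(\mathbf E\mathbf S+\mathbf S\mathbf E)+\mathbf D\mathbf W\mathbf D,\tag{B.3}$$
where $|W_{jk}|\le\overline W_{jk}:=C(\varepsilon+\Delta_{jk}^2+\zeta_j^2+\zeta_k^2)$. We bound each term by a function of the clean sample.

*Step 3: the first term.* Apply Lemma A.2 with $Y:=\operatorname{sign}(\boldsymbol Z)$, $\pi_j:=\sigma_j^2/T$, $q:=2\log(eT/t)$, and
$$\mathcal U:=\{\mathbf Dv/(e\sqrt t):\ \|v\|_2=1,\ |\operatorname{supp}v|\le s\}.$$
For $u\in\mathcal U$ with support $J$, Hölder's inequality gives
$$N(u)\le\Big(\sum_{j\in J}\pi_j\Big)^{1/2-1/q}\Big(\sum_j\frac{u_j^2}{\pi_j}\Big)^{1/2}\le e^{-1}(T/t)^{1/q}\le1.$$
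By (B.2), we may take $\delta^2:=\lambda/(e^2t)$. Then $q\log(e/\delta)\le4L$. Lemma A.2 and (A.9) yield
$$\big\|\,\|\mathbf D\boldsymbol\Delta\mathbf D\|_{2,s}\big\|_{L_a}\le C\big(\sqrt{\lambda tL/m}+tL/m\big).\tag{B.4}$$
By (B.2), the first term of (B.3) obeys the same bound.

*Step 4: the second term.* For $|J|\le s$, using the Frobenius norm $\|\cdot\|_{\mathrm F}$ and Hölder's inequality,
$$\|(\mathbf E\mathbf S)_{J,J}\|_2\le\sqrt\lambda\,\|\mathbf E_{J,J}(\mathbf S_{J,J})^{1/2}\|_{\mathrm F}\le\sqrt\lambda\Big(\sum_{j\in J}\sigma_j^2\zeta_j^2\Big)^{1/2}\le\sqrt\lambda\,t^{1/2-1/a}\Big(\sum_{j=1}^d\sigma_j^2\zeta_j^a\Big)^{1/a}.$$
The last expression does not depend on $J$. Since $(T/t)^{2/a}\le e$, Lemma A.3 bounds its $L_a$ norm by
$$\sqrt{\lambda t}\,(T/t)^{1/a}\max_j\|\zeta_j\|_{L_a}\le C\big(\sqrt{\lambda ta/m}+t\varepsilon\big).\tag{B.5}$$

*Step 5: the third term.* In the same way,
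$$\|(\mathbf D\mathbf W\mathbf D)_{J,J}\|_{\mathrm F}\le t^{1-2/a}\Big(\sum_{j,k=1}^d\sigma_j^2\sigma_k^2\overline W_{jk}^a\Big)^{1/a}.$$
Hoeffding's inequality gives $\|\Delta_{jk}\|_{L_{2a}}\le C\sqrt{a/m}$. Together with Lemma A.3 at exponent $2a$, this bounds the $L_a$ norm of the right side by
$$t\,(T/t)^{2/a}\max_{j,k}\|\overline W_{jk}\|_{L_a}\le Ct(\varepsilon+a/m).\tag{B.6}$$

By (B.3)–(B.6), there is a function $F$ of the clean sample with $\|\widehat{\mathbf S}-\mathbf S\|_{2,s}\le F$ for all corruptions. Its $L_a$ norm is at most a bound of the form (4.1). Finally, $\mathbb P(F>e\|F\|_{L_a})\le e^{-a}\le\alpha$. ∎

### B.4 Proof of Theorem 4.4

*Upper bound.* Fix a small absolute $c$. If $\psi\ge c\lambda$, the zero matrix has error at most $\psi/c$. Otherwise, $n\ge L/c^2$, $\varepsilon\le c$ and $sL/n\le\sqrt{\lambda sL/n}$. Theorem 4.1 with $t=s$ then gives error at most $C\psi$. The middle inequality of the theorem follows from $\mathcal P_\nu\subset\mathcal P$.

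*Lower bound, Step 1: parameters.* Put
$$b:=\lfloor\lambda/2\rfloor,\qquad M:=\lfloor\log_2(T/b)\rfloor,\qquad k:=\lfloor\log_2(s/b)\rfloor.$$
Then $1\le k\le M$. If $k=M\ge2$, decrease $k$ by one. We now have
$$\lambda/4\le b\le\lambda/2,\qquad s/4\le b2^k\le s,\qquad2^{M-k}\ge T/(2s).$$
Hence $\log(es/\lambda)\le3k$ and $\log(eT/s)\le3\max\{M-k,1\}$. Also, $M=k$ occurs only when $k=1$. With $K:=k(M-k)$ and $\alpha\le1/8$, this gives
$$L\le9K+6\log(1/\alpha).\tag{B.7}$$

Let $\mathcal H$ be the set of $k$-dimensional subspaces of $\mathbb F_2^M$. Counting graphs of linear maps $\mathbb F_2^k\to\mathbb F_2^{M-k}$ shows $|\mathcal H|\ge2^K$. Apply Proposition 2.3 with
$$\rho:=\frac1{20C_\nu}\min\Big\{2^{-k},\ \max\Big(\varepsilon,\sqrt{\frac L{n2^k}}\Big)\Big\}.$$
Since $2^{-k}\ge\lambda/(4s)$, we have $\rho s\ge c\psi/C_\nu$.

*Step 2: membership and separation.* For $H\in\mathcal H$ or $H=\{0\}$, we have $\|\mathbf S_H\|_2\le b+\rho b2^k\le\lambda$.

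Let $H\in\mathcal H$, and let $H'$ be $\{0\}$ or another member of $\mathcal H$. The unit vector $v$ that is constant on $H\times\{1,\dots,b\}$ and zero elsewhere has at most $s$ nonzero entries. It satisfies
$$v^T(\mathbf S_H-\mathbf S_{H'})v=\rho b(|H|-|H\cap H'|)\ge\rho b2^{k-1}\ge\rho s/8.$$

To meet the trace constraint, multiply coordinates $2,\dots,b2^M$ by $2^{-1/2}$ and all later coordinates by $(2d)^{-1/2}$. The trace becomes at most $T/2+1\le T$. So the rescaled laws belong to $\mathcal P_\nu$, and Proposition 2.3(ii) still holds for them.

Their scatter matrices are at mutual $\|\cdot\|_{2,s}$ distance at least $\rho s/16$. An estimate with error below $\rho s/32$ therefore identifies $H$. It remains to show that every rule for identifying $H$ fails with probability greater than $\alpha$ in some case.

*Step 3: testing.* Suppose first that $\varepsilon\ge\sqrt{L/(n2^k)}$. Then $w\le\varepsilon/2$. Fix $H\in\mathcal H$. Under $P_0$, the adversary marks each row independently with probability $w$. If at most $\varepsilon n$ rows are marked, it replaces them by independent draws from $Q_H$. Otherwise it does nothing.

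By Markov's inequality, the replacement takes place with probability at least $1/2$. The observed law is thus within total variation distance $1/2$ of $P_H^{\otimes n}$. One of the two error probabilities is at least $1/4>\alpha$.

Suppose next that $\varepsilon<\sqrt{L/(n2^k)}$. We use no corruption, and $n\,\mathrm{KL}(P_H\|P_0)\le L/400$ for all $H\in\mathcal H$. There are two cases.

If $K\ge2\log(1/\alpha)$, then $K\ge4$ and (B.7) gives $L\le12K$. By Fano's inequality on $\mathcal H$, some error probability is at least
$$1-\frac{12K/400+\log2}{K\log2}\ge\frac12.$$

If $K<2\log(1/\alpha)$, then $L\le24\log(1/\alpha)$. The Bretagnolle–Huber inequality for $P_H$ and $P_0$ shows that some error probability is at least
$$\tfrac14\exp\{-n\,\mathrm{KL}(P_H\|P_0)\}\ge\tfrac14\alpha^{1/4}>\alpha.$$
This completes the proof. ∎

## C Proofs of Corollaries

### C.1 Proof of Corollary 4.2

For the first bound, apply Theorem 4.1 with $s=2$, $\lambda=t=2\|\mathbf S\|_{\max}$ and $T=2\operatorname{Tr}\mathbf S$. For the second, take $s=d$, $\lambda=\|\mathbf S\|_2$ and $t=T=\operatorname{Tr}\mathbf S$. For the third, note that dividing each coordinate $j$ by $\sigma_j$ divides $\widehat S_{jk}$ by $\sigma_j\sigma_k$. Apply the first bound to the rescaled data. ∎

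### C.2 Proof of Corollary 4.3

The margins of $\boldsymbol X$ agree up to location and scale. So the law of $\widehat\sigma(X_j;r)/\sigma(X_j;r)$ does not depend on $j$. Denote this ratio at $j=1$ by $\widehat c$.

Apply (4.2) to an index $j$ with $R_{jj}=\|\mathbf R\|_{\max}$. It shows that $|\widehat c-1|\le x/\|\mathbf R\|_{\max}^{1/2}\le1$ with probability at least $1-\alpha$. The claim follows from Corollary 4.2 and the identity
$$\widehat\sigma(X_1;r)^2\widehat{\mathbf S}-\mathbf R=\widehat c^{\,2}\sigma(X_1;r)^2(\widehat{\mathbf S}-\mathbf S)+(\widehat c^{\,2}-1)\mathbf R.\qquad∎$$

### C.3 Proof of Corollary 5.1

Choose the sign of $\widehat u$ so that $\widehat u^Tu\ge0$. Put $h:=\widehat u-u$, $\mathbf M:=\widehat{\mathbf S}-\mathbf S$, and $\beta:=\max\|(\mathbf Mu)_J\|_2$. The maximum is over $J\supset\operatorname{supp}u$ with $|J|\le s$. The definition of $\widehat u$ gives
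$$\frac{\mathfrak g}2\|h\|_2^2\le u^T\mathbf Su-\widehat u^T\mathbf S\widehat u\le2h^T\mathbf Mu+h^T\mathbf Mh\le2\beta\|h\|_2+\|\mathbf M\|_{2,s}\|h\|_2^2.$$
On the event of Theorem 4.1, it follows that $\|h\|_2\le8\beta/\mathfrak g$.

To bound $\beta$, use (B.3) with $a:=2L'$. Bounds (B.5) and (B.6) remain valid at this exponent, and they control the second and third terms.

The first term, applied to $u$, has $j$th coordinate $\frac\pi2\sigma_jU_j$. Here $U_j$ is the centered U-statistic with kernel $Y_j\sum_kB_{jk}\sigma_ku_kY_k$, where $Y=\operatorname{sign}(\boldsymbol Z)$. This kernel is bounded by $\sqrt t$, and its second moment is at most $\lambda$ by (B.2). Bernstein's inequality and (A.9) give
$$\|U_j\|_{L_a}\le C\big(\sqrt{\lambda a/m}+\sqrt t\,a/m\big).$$
The Hölder step leading to (B.5) bounds the $L_a$ norm of $\max_{|J|\le s}(\sum_{j\in J}\sigma_j^2U_j^2)^{1/2}$ by $C\sqrt t\max_j\|U_j\|_{L_a}$. By Markov's inequality,
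$$\beta\le C\big(\sqrt{\lambda tL'/n}+tL'/n+t\varepsilon\big)$$
with probability at least $1-\alpha$. ∎
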